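# Breakpoint searching in few rounds for the continuous quadratic knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many rounds of simultaneous sign tests are needed to solve the continuous quadratic knapsack problem with $n$ variables and real data. For randomized algorithms with $k\ge2$ rounds, polynomial tests of bounded degree and success probability $2/3$, the optimal number of tests is $\Theta\big(n(n/\log n)^{1/(F_{k+1}-1)}\big)$, uniformly in $k$, where $F_j$ are the Fibonacci numbers. For deterministic algorithms with linear tests we find the optimum up to logarithmic factors; it follows a slower recurrence. Both lower bounds hold for projection onto a simplex.

**Keywords** Quadratic programming · Singly constrained quadratic program · Parallel algorithms · Algebraic decision trees · Lower bounds

**Mathematics Subject Classification** 90C20 · 68Q17 · 68W20

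## 1 Introduction

We consider the *continuous quadratic knapsack problem*

$$P:\quad \min\ \tfrac12x^TDx-a^Tx\quad\text{s.t.}\quad b^Tx=r,\quad l\le x\le u,$$

where $a,b,d,l,u\in\mathbb R^n$, $D=\operatorname{diag}(d)$ and $b,d>0$. We assume that $P$ is feasible. Projection onto a simplex is its best known special case.

Solving $P$ reduces to solving $g(t)=r$ for a monotone piecewise linear function $g$ with $2n$ breakpoints. One may sort the breakpoints [11], or bisect them in linear time using medians [5,6,17]. Kiwiel [12] gave a common framework for the bisection methods, with exact or random medians. Variable fixing, Newton and filtering methods are studied in [8,9,13,14], and parallel implementations in [10,16].

The algorithms of [12] take $\Theta(\log n)$ iterations in the worst case, and each iteration waits for the sign of $g-r$ found by its predecessor. How much of this waiting is necessary? We count *rounds* of simultaneous sign tests, as in Valiant's parallel comparison model [22]. With randomization, both selection [19] and linear programming in fixed dimension [3] take a constant number of rounds of linear size, so one might expect the same for $P$.

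This turns out to be false. Define

$$F_1=F_2=1,\quad F_j=F_{j-1}+F_{j-2};\qquad G_1=G_2=G_3=1,\quad G_j=G_{j-1}+G_{j-3}.$$

For $k\ge2$ rounds we prove the following.

- With randomization, tests of bounded degree and success probability $2/3$, the optimal number of tests is $\Theta\big(n(n/\log n)^{1/(F_{k+1}-1)}\big)$. The constants do not depend on $k$.
- For deterministic algorithms with linear tests, the optimal number is $n^{1+1/(G_{k+2}-1)}$ up to logarithmic factors.

In particular, $O(n)$ tests of bounded degree require $\log_\varphi\log n-O(1)$ rounds, where $\varphi$ is the golden ratio. A breakpoint search with expected linear running time attains this bound up to an additive constant. We have not found the round complexity of $P$ studied before.

Section 2 fixes the model. Sections 3 and 4 treat randomized algorithms, and Sects. 5 and 6 deterministic ones. Section 7 gives consequences and relations with earlier work. Logarithms are binary, $n\ge2$, $k\ge2$, and $N:=\{1,\dots,n\}$.

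## 2 Basic properties and the model

Let $x_i(t):=\min\{\max\{l_i,(a_i-tb_i)/d_i\},u_i\}$ and $g(t):=b^Tx(t)$. The equation $g(t)=r$ is solvable, and $x(t)$ solves $P$ for each of its solutions [12, Fact 2.1]. The function $g$ is continuous and nonincreasing, with breakpoints

$$t_i^u:=(a_i-u_id_i)/b_i\ \le\ t_i^l:=(a_i-l_id_i)/b_i .$$

A partition $(L,M,U)$ of $N$ is *correct* if some solution of $g(t)=r$ satisfies $t_i^l\le t$ on $L$, $t_i^u\le t\le t_i^l$ on $M$, and $t\le t_i^u$ on $U$. Given a correct partition, $P$ is solved by one linear equation in $t$.

A *test of degree $\delta$* returns the sign ($-$, $0$ or $+$) of a real polynomial of degree at most $\delta$ in $(a,l,u,r)$. Its coefficients may depend on $b$ and $d$ in any way. A *deterministic $k$-round algorithm with $m$ tests* is a tree of depth $k$. Each inner node holds a list of tests and has a child for each vector of answers. Each path holds at most $m$ tests, and each leaf holds a partition or reports failure. A *randomized* algorithm is a distribution on such trees. It *solves* $P$ if it returns a correct partition with probability at least $2/3$ on every instance.

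We regard the breakpoints as $2n$ distinct *items* $e$ with values $t_e$. They are ordered by value, with ties broken by index; write $\prec$ for this order. Put $\kappa_e:=b_i^2/d_i$ for the item $t_i^u$ and $\kappa_e:=-b_i^2/d_i$ for the item $t_i^l$. Then

$$g(t_f)=b^Tu-\sum_{e\prec f}\kappa_e(t_f-t_e).\tag{2.1}$$

Thus, *once the predecessors of $f$ are known*, the sign of $g(t_f)-r$ is a linear test.

Call $f$ *low* if $g(t_f)>r$ and *high* otherwise. The low items precede the high ones, and we call the place between them the *cut*. It suffices to find the cut. Indeed, let $L$ consist of the $i$ with $t_i^l$ low, and $U$ of those with $t_i^u$ high. The least solution of $g(t)=r$ in $[\min_e t_e,\max_e t_e]$ shows that the resulting partition is correct.

The lower bounds use *simplex instances*: $b=d=\mathbf 1$, $l=0$, $u=(r+1)\mathbf 1$, with $r\ge0$. Tests are then polynomials in $(a,r)$. If $r=\sum_i(a_i-t)_+>0$ and no $a_i$ equals $t$, the only correct partition has $M=\{i:a_i>t\}$ and $U=\emptyset$.

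**Fact 2.1** *An algorithm that solves the simplex instances has $m\ge n/4$.*

*Proof* Taking $a\in\{-1,1\}^n\setminus\{-\mathbf 1\}$ and $t=0$ gives $2^n-1$ instances with different answers. A tree has at most $3^m$ leaves, so $3^m\ge\frac23(2^n-1)\ge2^{n-1}$. □

## 3 The randomized algorithm

The algorithm does not wait for the signs of $g-r$. While these are being tested, it splits all the cells that might contain the cut.

Fix $\lambda\ge1$ and put $w_j:=2^{1-j}n\lambda^{1-F_{j+2}}$ for $j\ge-1$, so that

$$w_{j-2}w_{j-1}/w_j=2^{4-j}n\lambda.\tag{3.1}$$

For $j\ge1$, let $S_j$ contain each item with probability $\pi_j:=\min\{1,2/w_j\}$, all choices being independent. The items of $S_1\cup\dots\cup S_j$ are the *$j$-pivots*. They divide the other items into possibly empty *$j$-cells*. Let $W_j$ be the $j$-cell between the last low and the first high $j$-pivot (an end cell if one of these is missing). Both $W_{-1}$ and $W_0$ consist of all items.

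**Algorithm 3.1** (round $j=1,2,\dots$)

STEP 1 (*Locating the cut*). Test $g(t_f)-r$ for each $(j-1)$-pivot $f\in W_{j-2}$.

STEP 2 (*Splitting*). In the same round, within each $(j-1)$-cell contained in $W_{j-2}$, compare each item of $S_j$ with all other items of that cell.

Before round $j$ we know $W_{j-2}$, which items outside it are low, and its ordered division into $(j-1)$-pivots and $(j-1)$-cells. Hence (2.1) is available in Step 1. That step identifies $W_{j-1}$ and Step 2 divides it, so the same knowledge is available for $j+1$.

**Theorem 3.2** (a) *There is a randomized $k$-round algorithm that solves $P$ with $O\big(n(n/\log n)^{1/(F_{k+1}-1)}\big)$ linear tests and never returns an incorrect partition. The constant is absolute.*

(b) *With $\lambda=2$, Algorithm 3.1 always finds the cut within $\log_\varphi\log n+O(1)$ rounds. Its expected running time on a real RAM is $O(n)$.*

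*Proof* For $j\ge1$, the distance from a fixed place to the next member of $S_j$ on either side is dominated by a geometric variable. Hence $\mathrm E|W_j|\le2(1-\pi_j)/\pi_j\le w_j$. Likewise, given $S_1,\dots,S_{j-1}$, a fixed item shares its $j$-cell with at most $w_j$ others on average. For $j\le0$ these bounds are trivial.

Conditioning successively on $S_1,\dots,S_{j-2}$ and on $S_{j-1}$, we see from (3.1) that Step 2 makes on average at most

$$w_{j-2}w_{j-1}\pi_j\le2^{5-j}n\lambda$$

comparisons. Step 1 treats each item at most once in the whole run. So the expected total number of tests is $O(n\lambda)$.

(b) As soon as $F_{j+2}\ge\log n$ and $j\ge1$, we have $\pi_j=1$. Then $W_j=\emptyset$, and round $j+1$ finds the cut. Items are placed in cells by counting smaller pivots, and the values (2.1) come from prefix sums of $\kappa_e$ and $\kappa_et_e$ over $W_{j-2}$. Round $j$ thus takes time proportional to $1+|W_{j-2}|$ plus its number of tests. Finally, $\sum_jw_j=O(n)$.

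(a) Let $h:=\lceil\frac14\log n\rceil$ and $\lambda:=(6n/h)^{1/(F_{k+1}-1)}$. Then $w_{k-1}\le h/6$, so $|W_{k-1}|\le h$ with probability at least $5/6$.

In round $k$ replace Step 2 as follows. In each $(k-1)$-cell within $W_{k-2}$ that has at most $h$ items, compare all pairs. For each of its items $f$, also test (2.1) against $r$ for every possible set of predecessors of $f$ in the cell. This finds the cut whenever $|W_{k-1}|\le h$.

The new step costs at most $2^h\le2n^{1/4}$ tests per item. Since $2F_k\ge F_{k+1}-1$, its expected cost is at most

$$2n^{1/4}w_{k-2}\le4n\lambda\,n^{1/4}(6n/h)^{-1/2}=O(n\lambda).$$

Report failure if $|W_{k-1}|>h$, or if the number of tests is about to exceed six times our bound on its mean. This has probability at most $1/3$. □

## 4 A lower bound for randomized algorithms

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. If a randomized $k$-round algorithm with $m$ tests of degree $\delta$ solves the simplex instances, then*

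$$m\ge c\,\delta^{-21}\,n\,(n/\log n)^{1/(F_{k+1}-1)}.$$

By Fact 2.1 we may assume that $n/4\le m\le n^2$ and $\delta\le n$. We shall choose the multiplier $t$ digit by digit. The algorithm sees $t$ only through $r$, and we show that $r$ yields at most one digit of $t$ per round.

### 4.1 Infinitesimal data

Let $\mathbb A$ be the ring of finite sums $\sum c_\gamma\varepsilon^\gamma$ with real coefficients and real exponents. The sign of an element is its sign for small $\varepsilon>0$. We write $o(1)$ for any element with only positive exponents. *Truncation at $\gamma$* deletes the terms with exponents above $\gamma$. It commutes with sums and with taking positive parts.

A nonzero polynomial $Q$ over $\mathbb A$ equals $\varepsilon^\gamma\operatorname{in}(Q)$ plus terms with higher powers of $\varepsilon$, where $\operatorname{in}(Q)$ is a nonzero real polynomial. For a real vector $v$,

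$$\operatorname{in}(Q)(v)\ne0\quad\Longrightarrow\quad\operatorname{sign}Q(v+o(1))=\operatorname{sign}\operatorname{in}(Q)(v).\tag{4.1}$$

Call $Q$ *flat* if $Q=0$ or $\operatorname{in}(Q)$ is constant. Flatness, and the constant, are preserved when we substitute expressions that contain no negative powers of $\varepsilon$.

### 4.2 The hard instances

Put

$$s:=\delta(\delta+1),\quad\eta:=\frac1{2s},\quad q:=\frac{\eta^2}2,\quad\beta:=\frac2q=16s^2,\quad\Lambda:=\beta\left\lceil\frac{128\,\delta s^2\beta^2m}{n}\right\rceil.$$

Let $K_j:=\Lambda^{F_j}/\beta$ for $1\le j<k$, and $K_k:=16$. Choose numbers $\theta_{ij},\theta'_{ij}\in(0,1)$ that, together with $1$, are linearly independent over $\mathbb Q$. Define

$$a_i:=\sum_{j=1}^k\varepsilon^{2j}\left(z_{ij}+y_{ij}\varepsilon^{\theta_{ij}}+\xi_{ij}\varepsilon+y'_{ij}\varepsilon^{1+\theta'_{ij}}\right)+\omega_i\varepsilon^{2k+2},$$

$$t:=\sum_{j=1}^k\tau_j\varepsilon^{2j+1}-\omega_0\varepsilon^{2k+2},\qquad r:=\sum_i(a_i-t)_+ .$$

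The *digits* in these formulas are independent, with the following laws:

- $\xi_{ij}$ and $\tau_j$ are uniform on $\{1,\dots,K_j\}$;
- $y_{ij}$ and $y'_{ij}$ equal $0$ with probability $\eta$, and $1$ otherwise;
- $z_{ij}$ equals $0$ with probability $1/2$, and is otherwise uniform on $[-1,1]$;
- $\omega_0,\dots,\omega_n$ are uniform on $(0,1)$, so no $a_i$ equals $t$.

For convenience set $K_0=\xi_{i0}=\tau_0=1$.

Variable $i$ *agrees with $t$ in stage $j$* if $z_{ij}=y_{ij}=y'_{ij}=0$ and $\xi_{ij}=\tau_j$. This has probability $q/K_j$. A *finalist* is a variable that agrees in stages $1,\dots,k-1$. Since $F_1+\dots+F_{k-1}=F_{k+1}-1$, the number of finalists is binomial with mean

$$\mu=\frac{nq^{k-1}}{K_1\cdots K_{k-1}}=\frac{2^{k-1}n}{\Lambda^{F_{k+1}-1}}.\tag{4.2}$$

Let $r_j$ be the truncation of $r$ at $2j$. It depends only on $\tau_1,\dots,\tau_{j-1}$ and on the digits of $a$ with exponents at most $2j$.

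Fix a tree. In its *delayed run*, each test $T$ of round $j$ is answered with the sign of $T(a,r_j)$ instead of $T(a,r)$. We first analyze the delayed run, and then show that it usually coincides with the true one.

### 4.3 Short certificates

To *open* a variable means to learn all its digits. Fix $j$ and one of the two families $(y_{ij})_i$ and $(y'_{ij})_i$. Call its members *key digits*, and let $\gamma_i$ be their exponents in $a_i$.

**Lemma 4.2** *Suppose the variables outside $H\subset N$ are open, those in $H$ are known up to but excluding their key digits, and the unknown digits are independent with their original laws. Let $\mathcal Q$ be a finite set of known polynomials in $a$ over $\mathbb A$, of degree at most $\delta$, lying in the span of $\delta+1$ polynomials. Suppose their coefficients have exponents in the group generated by $1$ and the $\theta_{ih},\theta'_{ih}$ with $h<j$.*

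*Then one can adaptively open a set $C\subset H$ with $\mathrm E|C|\le2s$ so that the following holds. Every member of $\mathcal Q$ becomes flat in $w$ on substituting the values of the open variables, and*

$$a_i=(\text{known part})+\varepsilon^{\gamma_i}w_i\quad\text{for the others}.\tag{4.3}$$

*Proof* Make this substitution for the currently open variables. In a resulting polynomial $R$, the coefficient of $w^\alpha$ has its exponents in $\sum_i\alpha_i\gamma_i+\Gamma$. Here $\Gamma$ is generated by $1$ and all the $\theta,\theta'$ except those of the key digits of unopened variables. These cosets are distinct for distinct $\alpha$. Hence $\operatorname{in}(R)$ is a multiple of a single monomial whenever $R\ne0$.

Polynomials with distinct initial monomials are linearly independent over $\mathbb A$, because the lowest terms of a relation would give a real relation among these monomials. So at most $\delta+1$ initial monomials occur, and they involve at most $s$ variables.

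Open these variables. With probability at least $1-s\eta=1/2$, all their key digits equal $1$. Then $w_i=1+o(1)$ for each of them, and every $R$ becomes flat. Otherwise repeat the procedure. Each failed trial opens a variable, so the procedure ends, and it takes at most two trials on average. □

### 4.4 Revealing the instance

We construct sets $N=H_1\supset H_2\supset\dots\supset H_k$ of unopened variables. The *state* $\Sigma_j$ consists of $\tau_1,\dots,\tau_{j-2}$, the sets $H_1,\dots,H_j$, all digits of the variables outside $H_j$, and the digits with exponents at most $2j-1$ of those in $H_j$. Two properties will hold:

1. $\Sigma_j$ determines the tests of round $j$ of the delayed run.
2. Given $\Sigma_j$, the other digits are independent with their original laws.

For $j<k$ we pass to $\Sigma_{j+1}$ as follows.

STEP 1. Reveal $y'_{i,j-1}$ (if $j>1$) and $z_{ij}$ for $i\in H_j$. For each $\tau\le K_{j-1}$ we now know the value $r_j^\tau$ that $r_j$ takes if $\tau_{j-1}=\tau$. Put $H^\tau:=\{i\in H_j:\xi_{i,j-1}=\tau\}$.

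STEP 2. Reveal $\tau_{j-1}$, open the variables of $H_j\setminus H^{\tau_{j-1}}$, and reveal $y_{ij}$ for the rest.

For a test $T$ of round $j$ and any $\tau$, define a polynomial $Q_{T,\tau}(v)$ from $T(a,r_j^\tau)$. Substitute the actual values of the variables outside $H^\tau$. For $i\in H^\tau$, substitute $\bar a_i+\varepsilon^{2j+1}v_i$, where $\bar a_i$ is the part of $a_i$ with exponents below $2j+1$. After Step 2 we know $Q_T:=Q_{T,\tau_{j-1}}$.

STEP 3. Reveal $\xi_{ij}$ for $i\in H^{\tau_{j-1}}$. Call $T$ *singular* if $Q_T\ne0$ and $\operatorname{in}(Q_T)$ vanishes at these digits. By (4.1), the answers to all other tests are now known.

STEP 4. For each singular $T$, apply Lemma 4.2 with key digits $y'_{ij}$, $H=H^{\tau_{j-1}}$ and $\mathcal Q=\{T(\cdot,r_j)\}$. Each application starts from the information available after Step 3 and ignores the other applications. The variables opened in this step are *lost*, and $H_{j+1}$ consists of the variables still unopened.

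Step 4 determines the remaining answers, so property 1 persists. Property 2 persists because each decision to reveal a digit depends only on digits already revealed.

**Lemma 4.3** *Given $\Sigma_j$, a test $T$ of round $j$ causes on average at most $4\delta s^2/(K_{j-1}K_j)$ variables to be lost.*

*Proof* Condition on the information after Step 1. The polynomials $T(\cdot,r_j^\tau)$ lie in the span of the $\delta+1$ coefficients of $T$ as a polynomial in $r$. As a thought experiment, apply Lemma 4.2 to this whole family, with key digits $y_{ij}$ and $H=H_j$. Let $C$ be the resulting set.

Suppose $H^\tau\cap C=\emptyset$. Then $Q_{T,\tau}$ arises from a flat polynomial in $w$ by substituting $w_i=y_{ij}+\varepsilon^{1-\theta_{ij}}v_i$ for $i\in H^\tau$, and the actual values for the other $w_i$. So $Q_{T,\tau}$ is flat. The sets $H^\tau$ are disjoint, so at most $|C|$ of the polynomials $Q_{T,\tau}$ are not flat.

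These polynomials depend only on $a$, of which $\tau_{j-1}$ is conditionally independent. Therefore $Q_T$ is not flat with probability at most $2s/K_{j-1}$.

A test with flat $Q_T$ is never singular. Given the information after Step 2, any other test is singular with probability at most $\delta/K_j$. This is the Schwartz–Zippel lemma [21]: a nonzero polynomial of degree at most $\delta$ vanishes on at most a fraction $\delta/K$ of a grid of side $K$. Finally, a singular test opens at most $2s$ variables on average. □

**Lemma 4.4** *With probability at least $7/8-4/\mu$, the set $H_k$ contains at least $\mu/4$ finalists.*

*Proof* Step 2 never opens a finalist. When an application in Step 4 selects a variable, it has seen neither that variable's digits of stages above $j$ nor $\tau_j,\dots,\tau_{k-1}$. The variable is therefore a finalist with conditional probability at most $q^{k-1-j}/(K_j\cdots K_{k-1})$. By Lemma 4.3 and (4.2), the expected number of finalists lost in round $j$ is at most

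$$\mu\cdot\frac{4\delta s^2m}{n}\cdot q^{-j}\,\frac{K_1\cdots K_{j-1}}{K_{j-1}K_j}.$$

For $j\ge2$ the last fraction equals $\beta^{3-j}/\Lambda$, since $F_1+\dots+F_{j-2}=F_j-1$. For $j=1$ it is $\beta/\Lambda\le\beta^2/\Lambda$. As $q\beta=2$, the choice of $\Lambda$ bounds the whole expression by $2^{-j}\mu/32$.

By Markov's inequality, at least $\mu/4$ finalists are lost with probability at most $1/8$. By Chebyshev's inequality, there are fewer than $\mu/2$ finalists with probability at most $4/\mu$. □

### 4.5 The delay goes unnoticed

Let $J_j$ be the set of variables in $H_j$ that agree with $t$ in all stages below $j$.

**Lemma 4.5** *Let $j\le k$. Condition on $\Sigma_j$, $\tau_{j-1}$ and the digits $y'_{i,j-1}$, which determine $J_j$. For each test $T$ of round $j$ of the delayed run, the signs of $T(a,r)$ and $T(a,r_j)$ differ with probability at most $\delta(3/4)^{|J_j|}$.*

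*Proof* Let $Z:=\{i\in J_j:z_{ij}\ne0\}$. Condition further on $Z$ and on all digits except $z:=(z_{ij})_{i\in Z}$, which is then uniform on $[-1,1]^Z$. Let $\bar t$ and $\rho$ be the truncations at $2j$ of $t$ and of $\sum_{i\notin Z}(a_i-t)_+$. Both are now fixed. With $\zeta:=\sum_{i\in Z}(z_i)_+$ we have

$$a_i=\bar t+\varepsilon^{2j}(z_i+o(1))\ \ (i\in Z),\qquad r_j=\rho+\varepsilon^{2j}\zeta,\qquad r=\rho+\varepsilon^{2j}(\zeta+o(1)).$$

Form $Q(v,w)$ from $T$ by substituting $\bar t+\varepsilon^{2j}v_i$ for $a_i$, $i\in Z$, the fixed values for the other $a_i$, and $\rho+\varepsilon^{2j}w$ for $r$. By (4.1), the two signs agree unless $Q\ne0$ and $\operatorname{in}(Q)(z,\zeta)=0$.

On the orthant where the positive coordinates of $z$ form the set $S$, we have $\zeta=\sum_{i\in S}z_i$. There $\operatorname{in}(Q)(z,\zeta)$ vanishes with probability zero, unless $w-\sum_{i\in S}v_i$ divides $\operatorname{in}(Q)$. At most $\delta$ of these distinct linear factors can do so. The probability in question is thus at most $\delta2^{-|Z|}$, and $\mathrm E\,2^{-|Z|}=(3/4)^{|J_j|}$. □

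*Proof of Theorem 4.1* On the event of Lemma 4.4, $|J_j|\ge\mu/4$ for every $j$. By Lemma 4.5, the true and delayed runs therefore differ with probability at most $1/8+4/\mu+m\delta(3/4)^{\mu/4}$.

The output of the delayed run depends only on $a$ and $\tau_1,\dots,\tau_{k-1}$. Consider the event that for each $\tau\le16$ some finalist has $z_{ik}=y_{ik}=y'_{ik}=0$ and $\xi_{ik}=\tau$. It fails with probability at most $16e^{-\mu q/16}$. When it holds, the sixteen values of $\tau_k$ give sixteen different nonempty sets $\{i:a_i>t\}$. Thus the tree succeeds with probability at most

$$\tfrac18+\tfrac4\mu+m\delta\left(\tfrac34\right)^{\mu/4}+16e^{-\mu q/16}+\tfrac1{16}.$$

Since $m\delta\le n^3$ and $q\ge1/(32\delta^4)$, this is at most $1/2$ whenever $\mu\ge C_0\delta^4\log n$, for an absolute constant $C_0\ge1$.

Now give $\varepsilon$ a real value and put $r:=\sum_i(a_i-t)_+$. For each tree and each outcome of the digits, the run and the set $\{i:a_i>t\}$ coincide with the formal ones once $\varepsilon$ is small. By dominated convergence, the randomized algorithm then succeeds with probability below $2/3$ on some real instance.

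Hence $\mu<C_0\delta^4\log n$, and (4.2) gives $\Lambda>(n/\log n)^{1/(F_{k+1}-1)}/(C_0\delta^4)$. Since $m\ge n/4$, we also have $\Lambda=O(\delta^{17}m/n)$. □

*Remark 4.6* (a) The theorem also holds for the unit simplex. A test of degree $\delta$ in $a/r$, multiplied by $r^\delta$, is a test of degree $\delta$ in $(a,r)$.

(b) The theorem also holds if the leaves output $t$ as a rational function of $(a,r)$. For real $\varepsilon$ the pair $(a,t)$ has a density. So a formula that is right with positive probability when $M=S\ne\emptyset$ equals $(\sum_{i\in S}a_i-r)/|S|$ identically, and this identifies $S$.

## 5 The deterministic algorithm

Without random samples, a cell must be sorted approximately before good pivots can be chosen in it. This adds one round of delay.

By adding variables with $a_i=l_i=u_i=0$, we may assume that $2n=2^\nu$ with $\nu\ge2$ an integer. An item is *settled at $\rho$* if the comparisons made so far imply that its rank is at most $\rho$, or imply that it exceeds $\rho$. The next lemma is essentially due to Pippenger [18]; we include its proof.

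**Lemma 5.1** *For a set of $w\le2n$ items and $\Delta>0$, there is one batch of $O(w^2\nu^2/\Delta)$ comparisons after which, for every $\rho$, at most $\Delta$ items are unsettled at $\rho$. Here ranks are taken within the set.*

*Proof* We may assume that $\Delta<w$. Let $\alpha:=\lfloor\Delta/(10\nu)\rfloor$. If $\alpha=0$, compare all pairs. Otherwise compare along a graph with $O(w^2\nu/\alpha)$ edges in which any two disjoint $\alpha$-sets are joined by an edge. A random graph with edge probability $\min\{1,3\nu/\alpha\}$ qualifies with positive probability, since $w^{2\alpha}e^{-3\nu\alpha}<1/2$.

Put $\sigma:=\rho-(3\nu+1)\alpha$. Let $X$ be any $\alpha$-set of items with ranks at most $\sigma$. Consider the $\nu$ consecutive blocks of $3\alpha$ items that follow rank $\sigma$.

At least $2\alpha$ items of the first block are known to exceed a member of $X$. One half of $X$ accounts for at least $\alpha$ of them. By transitivity, at least $2\alpha$ items of the second block are known to exceed a member of that half, and we halve again.

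After $\nu$ steps, a single $e\in X$ is known to precede $\alpha$ items of the last block. It is then known to precede all but at most $\alpha-1$ of the later items, so its rank is known to be at most $\rho$.

Thus fewer than $\alpha$ items of rank at most $\sigma$ are unsettled, and at most $(3\nu+2)\alpha\le\Delta/2$ of rank at most $\rho$. The other side is symmetric. □

Let $\lambda$ be the least power of two with $\lambda^{G_{k+2}-1}\ge2n$. Redefine $w_j:=\max\{1,2n\lambda^{1-G_{j+3}}\}$ for $j\ge-2$. Then $w_{-2}=w_{-1}=w_0=2n$ and $w_{k-1}=1$. Keeping $\lambda$ fixed and decreasing $k$ if necessary, we may assume that $w_{k-2}>1$, so $k=O(\nu)$.

A *$j$-window* is an interval of ranks $(\rho,\rho+w_j]$ with $w_j$ dividing $\rho$. Before round $j$ we maintain an interval of ranks $I_j$ such that:

1. $I_j$ is a union of at most two $(j-3)$-windows, items ranked before it are low, and items ranked after it are high.
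2. At each end of each $(j-1)$-window in $I_j$, at most $w_{j-1}/4$ items are unsettled.
3. If $j\ge2$, each $(j-2)$-window in $I_j$ has a designated pivot whose predecessors are known.

Initially $I_1$ contains all ranks.

**Algorithm 5.2** (round $j<k$; all three steps are simultaneous)

STEP 1 (*Locating the cut*). If $j\ge2$, test $g-r$ at the pivots of property 3.

STEP 2 (*New pivots*). For each $(j-1)$-window $(\rho_0,\rho_1]$ in $I_j$, let $C$ be the set of items known neither to have rank at most $\rho_0$ nor to have rank above $\rho_1$. Choose as pivot an item known to lie in the window, and compare it with all of $C$.

STEP 3 (*Approximate sorting*). Apply Lemma 5.1 to each such $C$, with $\Delta=w_j/4$.

In round $k$, test $g-r$ at all items with ranks in $I_k$.

**Theorem 5.3** *Algorithm 5.2 solves $P$ in $k$ rounds with $O\big(n^{1+1/(G_{k+2}-1)}\log^3n\big)$ linear tests. The constant is absolute.*

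*Proof* By property 2, $|C|\le2w_{j-1}$, and at least half of the items of a window are settled at both its ends. So the pivot of Step 2 exists, and its predecessors become known. This gives property 3 for $j+1$.

Let $\ell$ be the number of items known, before the round, to have rank at most $\rho_0$. For $\rho_0\le\rho\le\rho_1$, an item of $C$ has rank at most $\rho$ exactly when its rank in $C$ is at most $\rho-\ell$. Items outside $C$ are already settled at $\rho$. Hence Step 3 gives property 2 for $j+1$.

Put $I_2:=I_1$. For $j\ge2$, let $I_{j+1}\subset I_j$ be the union of the windows of the last low and the first high pivot of Step 1, as far as these exist. This gives property 1.

Since $w_{k-1}=1$, property 2 shows that the predecessors of all items with ranks in $I_k$ are known before round $k$. That round therefore finds the cut.

Round $j<k$ treats at most $2w_{j-3}/w_{j-1}$ windows, each at cost $O(w_{j-1}^2\nu^2/w_j)$. The recurrence for $G$ gives $w_{j-3}w_{j-1}/w_j\le2n\lambda$. Each round also makes at most $2n$ tests of $g-r$. The total is $O(kn\lambda\nu^2)$, and $\lambda\le4n^{1/(G_{k+2}-1)}$. □

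## 6 A lower bound for deterministic algorithms

**Theorem 6.1** *There is an absolute constant $c>0$ such that every deterministic $k$-round algorithm that solves the simplex instances with $m$ linear tests has*

$$m\ge c\,n\,(n/\log n)^{1/(G_{k+2}-1)}.$$

*Proof* Assume that $n/4\le m\le n^2$. Put $h:=\max\{16,\lfloor\log m\rfloor+1\}$ and $\Lambda:=64\lceil2^{17}m/n\rceil$. Since $h=O(\log n)$ and $\Lambda=O(m/n)$, it suffices to derive a contradiction from $n\ge2h\Lambda^{G_{k+2}-1}$.

*Parameters.* Let $n_{k-1}:=\lfloor n/(2\Lambda^{G_{k+2}-1})\rfloor\ge h$ and $A_0:=B_0:=1$. For $1\le j<k$ put

$$n_{j-1}:=\Lambda^{G_j}n_j,\qquad K_j:=\Lambda^{G_j}/8,\qquad A_j:=K_j/4,\qquad B_j:=\lceil A_{j-1}/2\rceil .$$

The identity $G_1+\dots+G_{j-3}=G_j-1$ yields $n/4\le n_0\le n/2$ and

$$K_jB_{j-1}A_{j-1}n_{j-1}\ge2^{-14}\Lambda n_0\ge128m.\tag{6.1}$$

*The adversary.* We construct

$$a=\sum_{j=0}^k\varepsilon^{3j}\left(\varepsilon v^j+\varepsilon^2z^j+\varepsilon^3\xi^j\right),\qquad v^j,z^j,\xi^j\in\mathbb R^n,$$

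together with an infinitesimal $t$, and put $r:=\sum_i(a_i-t)_+$. A nonzero constant term decides a test, so we consider only nonzero tests $p^Ta+p'r$. Call such a test *plain* if $p'=0$ and *mixed* otherwise.

After round $j<k$ there are $B_j$ disjoint *blocks* of variables. Each consists of $h$ *masks* and $A_j$ *cells* of size $n_j$. We maintain the following conditions.

- All vectors up to $\xi^j$, except $z^j$, are fixed. Those before $z^j$ are constant on each block.
- $\xi^j$ is constant on each cell, with distinct values on distinct cells.
- If $j\ge1$, then $t$ is fixed up to the exponent of $z^{j-1}$, and agrees that far with every block.
- The answers given so far hold for every completion in which $z^j$ vanishes outside the masks.

We start with one block and $v^0=\xi^0=0$. In round $j<k$, write $A=A_{j-1}$ and $K=K_j$. Choose a block such that at most $m':=m/B_{j-1}$ plain tests have their support within the union $V$ of its cells.

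*Mixed tests.* Let $z^{j-1}$ vanish outside the masks of this block, and let $t$ agree with its cells up to the exponent of $z^{j-1}$. At that exponent a mixed test has the coefficient

$$p^Tz^{j-1}+p'\sum_i(z_i^{j-1})_+ .$$

As a function of the $h$ mask values, this vanishes identically on at most one orthant. Since $2^h>m$, we can choose $z^{j-1}$ to make all these coefficients nonzero. This decides the mixed tests.

*New blocks.* Call a plain test *balanced* if its support lies in $V$ and its coefficients sum to zero on each cell. Its support then has size $\ell\ge2$.

Drop each variable of $V$ independently with probability $1/2$. Give the others independent uniform labels in $\{0,\dots,K-1\}$. A *class* is the set of variables of one cell with one label. Its mean size is $\sigma:=n_{j-1}/(2K)=4n_j\ge64$, and (6.1) reads $m'\le AK^2\sigma/64$.

A balanced test is *dangerous* if none of its variables was dropped, and either one of them has label $0$ or its coefficients sum to zero on every class. Given the other labels, at most one label of a fixed variable in the support produces zero sums. So a test is dangerous with probability at most $2^{-\ell}(\ell+1)/K\le1/K$. All its variables have label $0$ with probability at most $1/K^2$.

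For each dangerous test, drop one more variable of its support, with a nonzero label if possible. On average this drops at most $AK\sigma/64$ variables, of which at most $A\sigma/64$ have label $0$.

Call a class *spoiled* if fewer than $\sigma/4$ of its variables remain. A spoiled class either started below $\sigma/2$, which has probability at most $4/\sigma\le1/16$, or lost more than $\sigma/4$ further variables. So on average at most $AK/8$ classes are spoiled, and at most $A/8$ classes of label $0$.

Call a cell *bad* if its class of label $0$ is spoiled, or if more than half of its classes are. On average at most $3A/8$ cells are bad. Fix an outcome with at least $B_j$ cells that are not bad, and form a new block from each of $B_j$ such cells. Take $h$ masks from the class of label $0$, and take $A_j$ new cells of size $n_j$ from unspoiled classes with nonzero labels.

*Plain tests.* Choose $v^j$ generic among the vectors that are constant on each new block. Then $p^Tv^j\ne0$, unless the support of $p$ lies in the new blocks and $p$ sums to zero on each of them.

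In that case the test is balanced and was not dangerous. It therefore avoids the masks and has a nonzero sum on some new cell. Choose $\xi^j$ generic among the vectors that are constant on each new cell. Then $p^T\xi^j\ne0$, while $p^Tz^j=0$ for every admissible $z^j$. All tests of round $j$ are now decided, and the conditions are restored.

*The last round.* In round $k$ choose any block and decide the mixed tests as above. Decide the plain tests by a generic $v^k$, and put $z^k=\xi^k=0$.

The coefficient of $t$ at the exponent of $\xi^{k-1}$ is still free, and the block has at least two cells. Place this coefficient either below the values of all its cells or between the two smallest, avoiding the entries of $\xi^{k-1}$. For small $\varepsilon$ we obtain two real instances with $r>0$ and the same run, but with different unique correct partitions. This is a contradiction. □

## 7 Consequences and relations with other methods

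Let $\psi\approx1.4656$ be the real root of $\psi^3=\psi^2+1$. Since $F_k=\Theta(\varphi^k)$ and $G_k=\Theta(\psi^k)$, the four theorems give the following.

**Corollary 7.1** (a) *For randomized algorithms with $O(n)$ tests of bounded degree, the least number of rounds is $\log_\varphi\log n\pm O(1)\approx1.44\log\log n$.*

(b) *For deterministic algorithms with $n(\log n)^\gamma$ linear tests, where $\gamma>3$ is fixed, the least number of rounds is $\log_\psi\log n\pm O(\log\log\log n)\approx1.81\log\log n$.*

The table lists the exponent of $n$ in the number of tests, ignoring logarithmic factors. Its first row describes the method of sorting in $k-1$ rounds [2,18] and then testing all breakpoints.

| Rounds $k$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Sort, then test | 2 | 3/2 | 4/3 | 5/4 | 6/5 | 7/6 |
| Deterministic optimum, linear tests | 2 | 3/2 | 4/3 | 6/5 | 9/8 | 13/12 |
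| Randomized optimum, bounded degree | 2 | 3/2 | 5/4 | 8/7 | 13/12 | 21/20 |

Thus randomization first improves the exponent at four rounds.

Although the methods of [5,6,12] are built on medians, $P$ needs more rounds than its median subroutine. Selection takes $O(1)$ randomized rounds with $O(n)$ comparisons [19]. Deterministically, it has exponent $1+1/(2^k-1)$ [18] and takes $\Theta(\log\log n)$ rounds of $n$ comparisons [1,22].

The lower bounds are not confined to breakpoint searching. Once the current index sets are known, a Newton or variable fixing iterate [8,14] is affine in $(a,l,u,r)$. Comparing it with a breakpoint is therefore a linear test.

Several ingredients have precedents. Interleaving comparisons with calls to a monotone oracle is familiar from parametric search [7]. The golden ratio governs search in a *sorted* list when answers arrive one step late [4]; here the list is unsorted, and the recurrence acts on exponents. Hiding one piece of the instance per round is the scheme of Nemirovski's lower bound for parallel convex optimization [15]. Dropping one variable per test in Sect. 6 adapts Valiant's independent set adversary [22], a version of which was applied to linear forms by Safran [20]. As far as we know, the two tradeoffs and the use of the kinks of $g$ to mask $r$ are new.

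*Remark 7.2* (a) Our hard instances have an enormous dynamic range. The lower bounds concern exact solution for real data, and say nothing about data of small bit length.

(b) Rounds count layers of sign tests, including any max or min whose result enters a later test. They do not count the parallel time needed to form sums.

(c) The deterministic bounds differ by a polylogarithmic factor and are proved for linear tests only. Theorem 5.3 counts tests, not running time, and its graphs are not explicit.
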